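# Length, Negation, and the Number of Stable Models of a Tight Knowledge Base

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base with $k$ negated atoms, or with $k$ non-Horn rules, has at most $2^k$ stable models. Ben-Eliyahu (1996) built a hierarchy of tractable classes on these two estimates. We determine how far they can be lowered for tight knowledge bases, those without positive cycles, once the length $l$ is taken into account. Whenever $l/k$ exceeds an absolute constant, the maximum number of stable models is $2^k/k^{\Theta(\lambda)}$, where $\lambda=\max\{1,\log^*k-\log^*(l/k)\}$. At linear length this is $2^k/k^{\Theta(\log^*k)}$, smaller than Sperner's bound by a superpolynomial factor. For knowledge bases of length at most $Ck$ that need not be tight, we prove the weaker upper bound $2^k/k^{1/2+\varepsilon}$ for large $k$, where $\varepsilon>0$ depends on $C$.

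## 1. Introduction

A knowledge base, or normal logic program, is a finite set of propositional rules

$$a\longleftarrow a_1,\dots,a_r,\ not\ b_1,\dots,\ not\ b_s. \tag{1}$$

Its *negation number* is the smaller of two quantities: the number of atoms that appear negated, and the number of non-Horn rules (those with $s>0$). Ben-Eliyahu (1996, Propositions 3.2 and 3.4) showed that negation number $k$ allows at most $2^k$ stable models, which can be listed with polynomial work for each of $2^k$ candidates. Her hierarchy $\Omega_1,\Omega_2,\dots$ applies this estimate to every strongly connected component of the dependency graph and multiplies the results.

No listing algorithm can take fewer steps than there are stable models. We therefore ask how close to $2^k$ their number can be.

### 1.1 Stable Models and Length

If length is unrestricted, the answer is $\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$, by Sperner's theorem and a known circuit construction. Our subject is shorter knowledge bases. Logarithms are binary, $\log^{(j)}$ is the $j$-fold logarithm, and $\log^*k$ is the least $j$ with $\log^{(j)}k\le1$. Put

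$$\lambda(k,l)=\max\{1,\ \log^*k-\log^*(l/k)\}.$$

We prove that, for $k\ge 2$ and $l\ge c_0k$ with $c_0$ an absolute constant, the maximum number of stable models of a tight knowledge base with length at most $l$ and negation number at most $k$ is

$$2^k\big/k^{\Theta(\lambda(k,l))}. \tag{2}$$

Thus tight knowledge bases come within a polynomial factor of $2^k$ exactly when they are allowed length $k\log^{(j)}k$ for some fixed $j$. At linear length the estimate $2^k$ can be divided by $k^{\Theta(\log^*k)}$, and by no more.

### 1.2 Stable Models and Monotone Circuits

Once the negative literals are given values, a knowledge base is a monotone circuit. Its stable models correspond to the assignments that this circuit happens to complement.

For the upper bound, we show that near a typical complemented assignment, many inputs of a small monotone circuit affect only nearby gates. This confines a substantial part of the complemented assignments to a few large subcubes. The argument can be repeated inside those subcubes $\Omega(\lambda)$ times, gaining a power of $k$ each time. The matching construction pays a power of $k$ for each of $O(\lambda)$ rounds of guessing.

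$$*\;*\;*$$

Section 2 fixes terminology and gives the translation to circuits. Section 3 studies inputs with local effect. Sections 4 and 5 prove the two halves of (2). Section 6 treats knowledge bases with positive cycles. Sections 7 and 8 discuss earlier work and what remains open.

## 2. Preliminary Definitions

The *length* of a knowledge base $\Pi$ is its number of atom occurrences. The *reduct* of $\Pi$ by a set of atoms $S$ is obtained by discarding the rules that negate a member of $S$ and erasing the negative literals of the others. The set $S$ is a *stable model* if it is the least model of its reduct (Gelfond & Lifschitz, 1988). Rule (1) contributes positive edges $a_i\to a$ and negative edges $b_i\to a$ to the *dependency graph*. We call $\Pi$ *tight* if no directed cycle consists of positive edges alone (Fages, 1994).

A *network* is a directed graph whose in-degrees and out-degrees are at most two. It has $n$ distinguished sources, the *inputs*, which we identify with $[n]=\{1,\dots,n\}$. Every other node is an AND gate or an OR gate; gates without predecessors serve as constants. There are $n$ distinct *output* nodes $y_1,\dots,y_n$. Cycles are allowed.

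A set of nodes *enables* an AND gate if it contains all its predecessors, and an OR gate if it contains at least one. It is *closed* if it contains every gate it enables. An *assignment* is a set $x\subseteq[n]$, also viewed as a bit vector, and the inputs outside $x$ are its *zeros*. We write $x+i$ and $x-i$ for $x\cup\{i\}$ and $x\setminus\{i\}$. Let $M(x)$ be the least closed set containing $x$. This set grows with $x$. We call $x$ *inverted* if

$$y_i\in M(x)\iff i\notin x\qquad\text{for all } i\in[n].$$

The *density* of a network is the fraction of assignments that are inverted.

**Lemma 2.1** *Let $l\ge k\ge1$.*

1. *For a knowledge base of length at most $l$ and negation number at most $k$, there is a network with $k$ inputs and $O(l)$ nodes whose inverted assignments are in bijection with the stable models. It is acyclic if the knowledge base is tight.*
2. *For an acyclic network with $k$ inputs and $N$ nodes, there is a tight knowledge base of length $O(N)$ whose stable models are in bijection with the inverted assignments. It has $k$ negated atoms, $k$ non-Horn rules, and at most two literals in each body.*

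**Proof:** For part 1, represent each rule by the AND of its body and each atom by the OR of its rules. If the negated atoms are $b_1,b_2,\dots$, let input $i$ stand for $not\ b_i$ and let $y_i$ be a copy of $b_i$. If instead we count non-Horn rules, let input $i$ stand for the whole negative body of the $i$th such rule, and let $y_i$ be the OR of the atoms it negates. In both cases $x$ selects a set of Horn rules, and $M(x)$ gives their least model. That model produces the same $x$ exactly when $x$ is inverted. Binary trees reduce the degrees to two. Additional inputs with constant output 0 bring the number of inputs to $k$ without changing the count.

For part 2, take an atom for each node, describe each gate by Horn rules, and add $i\longleftarrow not\ y_i$ for every input $i$. □

**Example 2.2** The rules $x_i\longleftarrow not\ y_i$ and $y_i\longleftarrow x_j$, for distinct $i,j\in[3]$, have three stable models. In the network, $y_i$ is the OR of the other two inputs, and the inverted assignments are the singletons.

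Sorting networks with $O(n\log n)$ comparators exist (Ajtai, Komlós, & Szemerédi, 1983). Beals, Nishino, and Tanaka (1998) observed that they can be *run backward*. A comparator maps $u,v$ to $u\vee v,\,u\wedge v$, and

$$\bar u=\overline{u\vee v}\ \vee\ \bigl(v\wedge\overline{u\wedge v}\bigr).$$

Hence a monotone circuit of size $O(n\log n)$ computes $\bar x$ from $x$ and the complements of the sorted bits. Given only lower estimates of these complements, it returns a lower estimate of $\bar x$. The next statement combines known facts.

**Proposition 2.3** *The inverted assignments of a network form an antichain. The maximum number of stable models at negation number at most $k$ is $\binom{k}{\lfloor k/2\rfloor}$. For $k\ge2$, this is at most $2^k/\sqrt k$ and is attained by a tight knowledge base of length $O(k\log k)$.*

**Proof:** If $x\subsetneq x'$ are inverted and $i\in x'\setminus x$, then $y_i\in M(x)\subseteq M(x')$, a contradiction. Sperner's (1928) theorem gives the bound. To attain it, run a sorting network backward from the constants that are correct for weight $\lfloor k/2\rfloor$. □

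## 3. Hidden Inputs

Throughout this section we fix a network, possibly cyclic, with $n$ inputs and at most $Cn$ nodes. We assume that $C$ is a positive integer, that $C\le\log^{(7)}n$, and that $n$ exceeds an absolute constant. Put

$$K=16C,\qquad T=4\cdot5^K,\qquad p=5^{2KT},\qquad \delta=\frac1{40\cdot8^p\cdot5^{2K+4}},\qquad m=\lceil\delta n\rceil .$$

The numbers $p8^p$ and $1/\delta$ are triply exponential in $C$, so both are at most $\log\log n$.

Let $B(v,r)$ be the ball of radius $r$ about $v$ in the underlying undirected graph. It has at most $5^r$ nodes. Write $B_i=B(i,K+2)$.

**Definition 3.1** *An input $i$ is* hidden *at an assignment $z$ if $M(z+i)\setminus M(z-i)\subseteq B(i,K)$.*

### 3.1 Hiding an Input by a Local Change

**Lemma 3.2** *Let $z$ have at least $n/4$ zeros. For at least $n/8$ of its zeros $i$, there is a set of inputs $P\subseteq B(i,2KT)\setminus\{i\}$ such that $i$ is hidden at $z\cup P$.*

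**Proof:** For a node $g$ and $0\le j\le T$, define

$$\tau_j(g)=\min\Bigl\{u\in\{0,\dots,n\}: g\in M\bigl(z\cup([u]\cap B(g,2Kj))\bigr)\Bigr\},$$

with $\min\emptyset=\infty$. This is nonincreasing in $j$. For a zero $i$ and $0\le j<T$, call $(i,j)$ *good* if

1. at most $K$ nodes $g$ have $\tau_j(g)=i$, and
2. no $g\in B(i,K)$ has $\tau_{j+1}(g)\le i<\tau_j(g)$.

For fixed $j$, condition 1 fails for at most $Cn/K=n/16$ zeros, which is at most a quarter of them. For fixed $i$, each node violates condition 2 for at most one $j$, so that condition fails for at most $5^K=T/4$ values of $j$. At least half of the pairs are therefore good, and at least $n/8$ zeros belong to a good pair.

Take a good pair. Put $P=[i-1]\cap B(i,2Kj+K)$ and $z'=z\cup P$. Call the nodes of $M(z'+i)\setminus M(z')$ *new*. For a new node $g\in B(i,K)$ we have

$$B(g,2Kj)\subseteq B(i,2Kj+K)\subseteq B(g,2K(j+1)).$$

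Since $g\notin M(z')$, the first inclusion gives $\tau_j(g)\ge i$. Since $g\in M(z'+i)$, the second gives $\tau_{j+1}(g)\le i$. Condition 2 forces $\tau_j(g)=i$. By condition 1, the ball $B(i,K)$ contains at most $K$ new nodes.

Every new node is reached from $i$ by a path of new nodes, by induction on its derivation. A path from $i$ that leaves $B(i,K)$ has at least $K+1$ nodes inside that ball. So all new nodes lie in $B(i,K)$. □

### 3.2 Assignments Just Below an Inverted One

A *$q$-random set* contains each input independently with probability $q$. For a set of inputs $R$, put

$$\Delta_R(x)=M(x)\setminus M(x\setminus R).$$

For small $q$ and a uniform assignment, this set is rarely large.

**Lemma 3.3** *Let $q\le n^{-1/2}$. If $x$ is a uniform assignment and $R$ is an independent $q$-random set, then*

$$\Pr\bigl[\,|\Delta_R(x)|\ge m/2\,\bigr]\le(2C/\delta)\,q\sqrt n .$$

**Proof:** The law of $x\setminus R$ has $\chi^2$-divergence $(1+q^2)^n-1\le2q^2n$ from the uniform law. Their total variation distance is thus at most $q\sqrt n$. Hence $\mathbb E|\Delta_R(x)|=\mathbb E|M(x)|-\mathbb E|M(x\setminus R)|\le Cn\cdot q\sqrt n$. Apply Markov's inequality. □

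For an inverted assignment the same set is almost always large. Moreover, the deletion smooths the distribution enough that the configurations of Lemma 3.2 occur by chance.

**Lemma 3.4** *Suppose that the density is $\alpha\ge2^{-(\log n)^2}$ and that $(\log n)^4/n\le q\le n^{-3/4}$. Let $X$ be a uniform inverted assignment, let $R$ be an independent $q$-random set, and put $Z=X\setminus R$. Then:*

1. *$|\Delta_R(X)|\ge n/8$ with probability at least $1-2/n$.*
2. *There is a fixed set of inputs $I$ whose balls $B_i$ are pairwise disjoint, such that the expected number of $i\in I\setminus Z$ hidden at $Z$ is at least $4\delta n$.*

**Proof:** Every event concerning $(X,Z)$ has probability at most $1/\alpha$ times its probability in the *reference experiment*, where $X$ is uniform over all assignments. In particular, by Chernoff's bound, $X$ has at least $n/4$ zeros with probability at least $1-1/n$.

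Let $\mu$ be the law of $Z$. When $\mu(z)>0$, call a zero $i$ of $z$ *steep* if $\mu(z+i)<\mu(z)/4$. Put $h=\lceil n/\log n\rceil$. We first show that

$$\Pr[Z\text{ has at least }h\text{ steep zeros}]\le1/n. \tag{3}$$

For inverted $x\supseteq z$, the probability of $(X,Z)=(x,z)$ is proportional to $q^{|x|-|z|}(1-q)^{|z|}$. So a steep zero $i$ of $z$ satisfies

$$\Pr[i\in X\mid Z=z]=\frac q{1-q}\cdot\frac{\mu(z+i)}{\mu(z)}\le\frac q3 .$$

Let $\mathcal E$ be the event that $Z$ has at least $h$ steep zeros and fewer than $qh/2$ of the first $h$ belong to $X$. By Markov's inequality, $\Pr[\mathcal E]$ is at least a third of the probability in (3). Now consider the same event in the reference experiment, with steepness still defined by $\mu$. Given $Z$, its zeros belong to $X$ independently with probability $q/(1+q)$. Chernoff's bound yields $\Pr[\mathcal E]\le\alpha^{-1}e^{-\Omega(qh)}$. Since $qh\ge(\log n)^3$, this proves (3).

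*Part 1.* If $y_i\in M(Z)$, then every inverted superset of $Z$ omits $i$. Thus $i$ is a zero of $Z$ with $\mu(Z+i)=0$, and it is steep. With probability at least $1-2/n$, therefore, $M(Z)$ contains fewer than $h$ outputs while $M(X)$ contains at least $n/4$.

*Part 2.* Consider the pairs $(z,i)$ supplied by Lemma 3.2 with $\mu(z)>0$, and give each the weight $\mu(z)$. Their total weight is at least $n/9$. For each pair, add the members of $P\setminus z$ to $z$ one at a time.

Suppose that some step adds a steep zero, and let the first such step add $j$ to $z''$. Then $\mu(z)\le4^p\mu(z'')$. Given $(z'',j)$, there are at most $p$ choices of $i$, and then at most $2^p$ choices of $z$. By (3), the expected number of steep zeros is at most $h+1$. These pairs thus have total weight at most $p8^p(h+1)=o(n)$.

The other pairs have total weight at least $n/10$. Each leads to a pair $(z',i)$ in which $i$ is a hidden zero of $z'$ and $\mu(z)\le4^p\mu(z')$. This map is at most $2^p$-to-one. The expected number of hidden zeros of $Z$ is therefore at least $n/(10\cdot8^p)$.

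Greedy coloring divides the inputs into at most $5^{2K+4}$ classes, each with pairwise disjoint balls $B_i$. Let $I$ be the class that contributes most to the expectation. □

## 4. An Upper Bound for Tight Knowledge Bases

Let $\alpha(n,N)$ be the largest density of an acyclic network with $n$ inputs and at most $N$ nodes. A *subcube of dimension $d$* is a set of assignments obtained by fixing all but $d$ inputs. If we replace the fixed inputs by constants and disregard their outputs, we obtain a network with $d$ inputs. Hence at most a fraction $\alpha(d,N)$ of such a subcube is inverted.

**Proposition 4.1** *Let $N\ge n$ and $C=\lceil N/n\rceil$. With the assumptions and notation of Section 3,*

$$\alpha(n,N)\le\max\bigl\{2^{-(\log n)^2},\ n^{-1/5}\,\alpha(m,N)\bigr\}.$$

**Proof:** Consider an acyclic network of density $\alpha\ge2^{-(\log n)^2}$, and order its nodes topologically. We begin with a locality property.

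($*$) *Let $U$ be an initial segment of the order. Suppose that $i$ is hidden at $z$ and that $M(z)$ and $M(z')$ agree on $B_i\cap U$. Then flipping $i$ changes the same nodes of $U$ at $z'$ as at $z$.*

We prove this by induction along $U$. Among the inputs, only $i$ changes. A gate in $B(i,K+1)$ has all its predecessors in $B_i\cap U$. They agree in the two evaluations before the flip and, by induction, after it. So does the gate. A gate outside $B(i,K+1)$ has no predecessor in $B(i,K)$. None of its predecessors changes at $z$, and by induction none changes at $z'$. This proves ($*$).

Put $q=n^{-3/4}$ and take $I$ from Lemma 3.4. Fix a set of inputs $R$. If $|\Delta_R(x)|\ge m$, let $D(x)$ consist of the first $m$ nodes of $\Delta_R(x)$, and put

$$H(x)=\{i\in I\setminus R:\ i\text{ is hidden at }x\setminus R\text{ and }B_i\cap D(x)=\emptyset\}.$$

Let $x'$ result from flipping some $i\in H(x)$. We claim that $D(x')$ is defined, that $D(x')=D(x)$, and that $H(x')=H(x)$.

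Let $U$ end at the last node of $D(x)$. The sets $M(x\setminus R)$ and $M(x)$ agree on $B_i\cap U$. By ($*$), the flip changes the same nodes of $U$ in both. Their difference within $U$ is unchanged, so $D(x')=D(x)$. The input $i$ remains hidden, because Definition 3.1 does not depend on its value. For any other $j\in I$, the sets $M(x\setminus R)$ and $M(x'\setminus R)$ agree on $B_j$. Applying ($*$) to the whole network shows that $j$ is hidden at $x\setminus R$ if and only if it is hidden at $x'\setminus R$. The claim follows.

Consequently

$$E_R=\{x:\ |\Delta_R(x)|\ge m\text{ and }|H(x)|\ge m\}$$

is a disjoint union of subcubes, where the subcube through $x$ has free inputs $H(x)$. Split these into subcubes of dimension exactly $m$. At most a fraction $\alpha(m,N)$ of $E_R$ is then inverted. Averaging over a $q$-random $R$ and using Lemma 3.3 gives

$$\alpha\cdot\Pr[X\in E_R]\le\alpha(m,N)\cdot(2C/\delta)\,n^{-1/4}, \tag{4}$$

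where $X$ is a uniform inverted assignment.

By part 2 of Lemma 3.4, with probability at least $\delta$ there are at least $3\delta n$ members of $I$ hidden at $X\setminus R$. By part 1 and Markov's inequality, we have $|\Delta_R(X)|\ge m$ and $|R|\le\sqrt n$ except with probability $2/n+n^{-1/4}\le\delta/2$. When all these events occur, the disjointness of the balls gives

$$|H(X)|\ge3\delta n-m-\sqrt n\ge m.$$

Thus $\Pr[X\in E_R]\ge\delta/2$. Since $4C/\delta^2\le n^{1/20}$, the proposition follows from (4). □

**Theorem 4.2** *There is an absolute constant $c_1>0$ such that, for all $l\ge k\ge2$, a tight knowledge base of length at most $l$ and negation number at most $k$ has at most $2^k/k^{c_1\lambda(k,l)}$ stable models.*

**Proof:** If $\lambda=\lambda(k,l)$ is below any given constant, Proposition 2.3 suffices. We may therefore assume that $\lambda$, and with it $k$, is large. By Lemma 2.1 we must bound $\alpha(k,N)$ for some $N=O(l)$ with $N\ge k$.

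Put $n_0=k$, $C_j=\lceil N/n_j\rceil$, and $n_{j+1}=\lceil\delta(C_j)n_j\rceil$. Then $C_{j+1}\le C_j/\delta(C_j)$, so

$$\log^*C_0\le\log^*(l/k)+O(1),\qquad \log^*C_{j+1}\le\log^*C_j+O(1).$$

Hence $C_j\le\log^{(8)}k$ for all $j<t$, where $t=\Omega(\lambda)$. For these $j$ we have $n_j\ge k/C_j\ge\sqrt k$ and $C_j\le\log^{(7)}n_j$. Applying Proposition 4.1 $t$ times gives

$$\alpha(k,N)\le\max\{k^{-(\log k)/4},\ k^{-t/10}\}=k^{-\Omega(\lambda)}.\qquad\square$$

The theorem can be applied to each component, as in Ben-Eliyahu's hierarchy. For a strongly connected component $s$ of the dependency graph, let $l_s$ be the length of the rules with heads in $s$. Let $k_s$ be their negation number after the negative literals on atoms outside $s$ are erased. The hierarchy charges $2^{k_s}$ to $s$.

**Corollary 4.3** *A tight knowledge base has at most $\prod_{s:\,k_s\ge2}2^{k_s}/k_s^{c_1\lambda(k_s,l_s)}$ stable models.*

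**Proof:** By the splitting theorem (Lifschitz & Turner, 1994), every stable model arises by visiting the components in topological order, substituting the values already chosen, and choosing a stable model of the resulting rules for the current component. These rules are tight, with length at most $l_s$ and negation number at most $k_s$. Apply Theorem 4.2, or Proposition 2.3 if $k_s\le1$. □

## 5. Knowledge Bases That Meet the Bound

In this section a *circuit* is acyclic and monotone, with fan-in at most two and arbitrary fan-out. Its *size* is its number of nodes. It can be made into a network with a constant-factor increase in size.

We construct random circuits that complement any given assignment with small but sufficient probability. An output vector $y$ is *sound* for $x$ if $y\le\bar x$ coordinatewise. Position $i$ is *open* if $x_i=y_i=0$. A sound output with no open position equals $\bar x$.

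**Definition 5.1** *A triple $(\sigma,t,b)$ is* feasible *if, for every $n\ge1$, there is a random circuit with $n$ inputs, $n$ outputs, and size at most $\sigma n$ that has the following property. For each fixed $x$, with probability at least $(2n)^{-t}$, the output is sound and has at most $n/b$ open positions.*

We always draw subcircuits independently. Because the guarantee holds for every input, it remains valid when a subcircuit is applied to wires computed by earlier ones.

### 5.1 One Round of Guessing

**Lemma 5.2** *There is an absolute constant $c$ such that $(c\log b,\,3,\,b)$ is feasible for every integer $b\ge6$.*

**Proof:** If $n<b^8$, guess $|x|$ uniformly from $\{0,\dots,n\}$ and run a sorting network backward from the corresponding constants. The size is $O(n\log b)$, and the output is $\bar x$ with probability at least $1/(2n)$.

Otherwise permute the inputs at random and form $\lfloor n/b^6\rfloor$ blocks of $b^6$ inputs. Output 0 at the leftover positions, of which there are at most $n/b^2$. Each block has expected weight $\theta=b^6|x|/n$. Guess $\lfloor\theta\rfloor$ uniformly from $\{0,\dots,b^6\}$, and suppose that the guess is right.

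Sort each block, obtaining bits $s_j$ that indicate whether its weight is at least $j$. These are constants for $j\le0$ and $j>b^6$. The *window* consists of the indices $j$ with $|j-\lfloor\theta\rfloor|\le b^4$. Collect the window bits of all blocks, at most $3n/b^2$ in total, and apply the construction to them recursively with parameter $b^6$.

Within the window, use the recursive outputs as estimates of $\bar s_j$. Below the window use 0, and above it use the estimate for its last index. Then run each sorting network backward. If the recursive output is sound, so is the result. The result is exact on a block whose weight is within $b^4-1$ of $\theta$ and whose window has no open position.

A block's weight is hypergeometric, with variance at most $b^6/4$. By Chebyshev's inequality it violates the weight condition with probability at most $1/b^2$. With probability at least $1/2$, such blocks contain at most $2n/b^2$ positions. A successful recursive call leaves at most $3n/b^8$ open positions, each spoiling at most one block. In total, at most $(1+2+3)n/b^2\le n/b$ positions are open.

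One level has size $O(n\log b)$. The quantity $n\log b$ at least halves at the next level, because $18/b^2\le1/2$. At a recursive level, the guess and the permutation both succeed with probability at least $1/(2(b^6+1))\ge b^{-7}$. The successive parameters are $b,b^6,b^{36},\dots$, and the last one used at a recursive level is at most $n^{1/8}$. Their product is therefore at most $n^{3/20}$. Including the final guess, the success probability is at least $n^{-21/20}/(2n)\ge(2n)^{-3}$. □

### 5.2 Collecting the Open Positions

We next move marked positions into a shorter vector. Routing by repeatedly removing lightly loaded vertices of an expander goes back to Pippenger (1996). Circuit versions with iterated-logarithm overhead were given by Asharov, Lin, and Shi (2021) and Koucký and Král (2021). We avoid that overhead by passing to a quotient graph after each removal.

**Lemma 5.3** *For integers $g,s\ge1$ there are $h\le2^{24}s$ and circuits* Gather *and* Scatter *of size $O(g)$ as follows. Both receive the characteristic vector of a set $F\subseteq[g]$ and its complement. If $|F|\le s$, there is an injection $\pi:F\to[h]$, depending only on $F$, such that:*

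- Gather *maps $u\in\{0,1\}^g$ to some $v\in\{0,1\}^h$ with $v_{\pi(i)}=u_i$ for $i\in F$;*
- Scatter *maps $v\in\{0,1\}^h$ to the vector $u$ with $u_i=v_{\pi(i)}$ for $i\in F$ and $u_i=0$ elsewhere.*

*If $|F|>s$,* Scatter *outputs zeros.*

**Proof:** Computations that depend only on $F$ may use negation, since De Morgan's laws remove it at the price of doubling their size. In particular, a linear-size counting circuit handles the case $|F|>s$. If $g\le2^{24}s$, take $h=g$ and the identity map. Otherwise it suffices to move $F$ into at most $g/2$ positions using $O(g)$ gates, and to repeat.

Let $d=2^{12}$. By Marcus, Spielman, and Srivastava (2015), there are $d$-regular bipartite graphs $G_0=K_{d,d},G_1,G_2,\dots$, each a 2-lift of the preceding one, whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$. Thus $G_j$ maps two-to-one onto $G_{j-1}$, preserving the sides and acting bijectively on the edges at each vertex. For $j<0$, put $G_j=G_0$ and use identity maps. Identify $[g]$ with a set of edges of the first $G_J$, $J\ge0$, that has at least $g$ edges. It has fewer than $2g$ edges.

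Starting from $F_J=F$, define edge sets $F_j$ in $G_j$. A vertex is *light* if it meets at most $d/8$ edges of $F_j$. Each edge of $F_j$ with a light end chooses the side of that end, preferring the left. The other edges *survive*, and their images form $F_{j-1}$.

Suppose that $G_j$ has $v$ vertices on each side and $|F_j|\le2^{-8}dv$, as holds for $j=J$. Each side has at most $8|F_j|/d$ vertices that are not light. By the expander mixing lemma, the number of survivors is at most

$$\frac dv\Bigl(\frac{8|F_j|}d\Bigr)^2+2\sqrt d\cdot\frac{8|F_j|}d\le\frac{|F_j|}2 .$$

The density condition therefore passes to $F_{j-1}$. It follows that $|F_0|\le2^{16}$ and $F_{-17}=\emptyset$.

Follow the images of each edge of $F$ until one chooses a side, and assign the edge to its own end on that side. Consider a vertex $u$ that receives an edge, and let $j$ be the largest level at which one of its assigned edges obtained a side. The image of $u$ in $G_j$ is light. All edges assigned to $u$ have distinct images in $F_j$ at that vertex. So $u$ receives at most $d/8$ edges.

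Give each vertex of $G_J$ that many slots, fewer than $g/2$ in all. Computing the sets $F_j$ and passing the choices back takes $O(1)$ gates per edge of each graph, hence $O(g)$ gates. Constant-size selectors at each vertex move data to and from its slots and mark the occupied slots. □

**Lemma 5.4** *There is an absolute integer $a\ge10$ with the following property. If $b\ge w\ge a$ are integers and $(\sigma,t,w^2)$ and $(\sigma',t',b^5)$ are feasible, then so is*

$$\bigl(\sigma+a+a\sigma'/w,\ \ t+2t'+1,\ \ b\bigr).$$

**Proof:** Apply the first circuit to $x$, and suppose that it succeeds with output $y$. If $n<w^2$, no position is open and we are done. Otherwise divide the positions into $r=\lceil n/w\rceil\le2n/w$ *words* of length $w$, padding $x$ with ones. For each word $W$ compute

$$f_W=\bigwedge_{i\in W}(x_i\vee y_i).$$

Call $W$ *marked* if $f_W=0$. At most $n/w^2\le r/w$ words are marked.

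If $r<b^3$, put all words in one group. Otherwise divide them at random into groups of fixed sizes between $b^3$ and $2b^3$. Every group has at least $w$ words. A group of $g$ words *overflows* if more than $2g/w$ of them are marked. A group containing all words cannot overflow. Otherwise, its number of marked words is hypergeometric, with mean and variance at most $g/w$, so it overflows with probability at most $w/g\le1/b^2$. With probability at least $1/2$, the overflowing groups contain at most $4n/b^2$ positions.

Now proceed as follows.

1. Apply a circuit of the second kind to all the bits $f_W$, obtaining $f'_W$. A group is *ready* if $f_W\vee f'_W=1$ for all its words.
2. In each group use $w$ copies of Gather, one for each position within a word, on the bits of $x$. Take $s=\lfloor2g/w\rfloor$, and supply $f'$ as the characteristic vector and $f$ as its complement. All groups together produce $O(r)$ wires.
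3. Apply another circuit of the second kind to all these wires, and return its outputs through Scatter, obtaining $y'$.
4. Output $y_i\vee y'_i$ in ready groups and $y_i$ elsewhere. This is monotone, since readiness is a monotone function of $f$ and $f'$.

Suppose that both calls succeed. In a ready group $f'=\bar f$, so Lemma 5.3 applies. Hence the final output is sound. A position can remain open only if its group overflows or contributes an open position to one of the two calls. The calls have $O(r/b^5)$ open positions, and a group has at most $2b^3w$ positions. Thus $O(n/b^2)$ positions remain open, which is at most $n/b$ when $a$ is large.

For large $a$, each call has at most $n$ inputs. The success probability is then at least $\frac12(2n)^{-t-2t'}$. The size is $\sigma n+O(n)+O(\sigma'n/w)$. □

### 5.3 The Construction

**Theorem 5.5** *There are absolute constants $c_0,c_2$ such that, for all $k\ge2$ and $l\ge c_0k$, some tight knowledge base of length at most $l$ has at least $2^k/k^{c_2\lambda(k,l)}$ stable models. It has $k$ negated atoms, $k$ non-Horn rules, and at most two literals in each body.*

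**Proof:** Write $\lambda=\lambda(k,l)$ and $C=\lceil l/k\rceil\ge2$. We use Lemma 5.4 in three ways.

*Step 1: linear size with moderate accuracy.* Put $w=10a$. Lemma 5.2 gives a feasible triple $(\sigma_0,3,w^2)$ with $\sigma_0$ constant. We claim that

$$\bigl(2(\sigma_0+a)+c\,2^{-j}\log b,\ \ 7\cdot2^j-4,\ \ b\bigr)$$

is feasible for all integers $j\ge0$ and $b\ge w$. For $j=0$ this follows from Lemma 5.2. To pass from $j$ to $j+1$, apply Lemma 5.4 to $(\sigma_0,3,w^2)$ and the claimed triple for $j$ and $b^5$, noting that $a/w=1/10$. Taking $j=\lceil\log\log b\rceil$ shows that $(O(1),O(\log b),b)$ is feasible.

*Step 2: high accuracy with few rounds.* Put $w_0=\max\{a,C\}$ and $w_{j+1}=2^{w_j}$. By Lemma 5.2, $(O(\log C),3,w_0^2)$ is feasible. Suppose that $(\sigma,t,w_j^2)$ is feasible. Apply Lemma 5.4 with $w=w_j$ and $b=w_{j+1}^2$, taking the second triple $(10cw_j,3,b^5)$ from Lemma 5.2. This shows that $(\sigma+O(1),t+7,w_{j+1}^2)$ is feasible. After $O(\lambda)$ steps we have $w_j\ge(ak)^5$. Hence

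$$\bigl(O(\log C+\lambda),\ O(\lambda),\ (ak)^5\bigr)$$

is feasible.

*Step 3: combining the two.* Apply Lemma 5.4 with $w=a\lambda$ and $b=ak$, taking the first triple from Step 1 and the second from Step 2. We find that $(O(\log C),O(\lambda),ak)$ is feasible.

For $n=k$, a successful output has fewer than one open position, so it is the exact complement. Averaging over $x$, some fixed circuit of size $O(k\log C)$ inverts at least $2^k(2k)^{-O(\lambda)}$ assignments. Lemma 2.1 turns it into the required knowledge base. Its length is $O(k\log C)$, which is at most $l$ when $c_0$ is large. □

Theorems 4.2 and 5.5 together prove (2).

## 6. Knowledge Bases with Positive Cycles

Property ($*$) depends on acyclicity. In a cyclic network, two distant inputs may each be dispensable although one of them is needed to derive a positive cycle. A weaker upper bound can be obtained by starting from a smaller assignment and only adding inputs.

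**Theorem 6.1** *For every $C'\ge 1$ there is an $\varepsilon>0$ such that, for all sufficiently large $k$, every knowledge base of length at most $C'k$ and negation number at most $k$ has at most $2^k/k^{1/2+\varepsilon}$ stable models.*

**Proof:** By Lemma 2.1, consider a network with $n=k$ inputs and at most $Cn$ nodes, where $C$ is constant. We may assume that its density $\alpha$ is at least $1/n$. We use the notation of Section 3, and implied constants may depend on $C$.

*Choosing two scales.* Give the inputs independent uniform labels in $[0,1]$. Let $R_j$ consist of those with label at most $q_j=n^{4^{-j}-1}$, and let $X$ be an independent uniform inverted assignment. The sets $M(X\setminus R_j)$ increase with $j$. So some $j$ with $1\le j\le C/\delta$ satisfies

$$\mathbb E\,\bigl|M(X\setminus R_{j+1})\setminus M(X\setminus R_j)\bigr|\le\delta n. \tag{5}$$

Write $R=R_{j+1}$, $R'=R_j$, $q=q_{j+1}$, and $q'=q_j$. With $\beta=4^{-j-1}$ we have $qn=n^\beta$ and $q'n=n^{4\beta}$. Take $I$ from Lemma 3.4 for $q'$.

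*A procedure that leaves inputs unread.* For fixed labels, examine an assignment $x$ as follows.

1. Read the inputs outside $R'$. Put $z=x\setminus R'$ and $S=M(z)$. Declare *pending* the members of $I\cap(R'\setminus R)$ that are hidden at $z$, and read all other inputs.
2. Repeatedly add to $S$ the first node outside it, in a fixed order, that is either a gate enabled by $S$ or an already read member of $x\setminus R$. Whenever the added node lies in $B_i$ for a pending $i$, read $i$; it is then no longer pending. Stop when no node can be added.
3. Continue in the same way, now also admitting members of $x\cap R$. *Accept* after $m$ further additions. *Reject* if the process stops sooner.

For pending $i$, put $\Lambda_i=M(z+i)\setminus M(z)\subseteq B(i,K)$. When no node can be added, let $S^+$ be the union of $S$ and the sets $\Lambda_i$ for pending $i\in x$. This set is closed. Indeed, a gate enabled by $S^+$ but not by $S$ has a predecessor in some $\Lambda_i$. All its predecessors then lie in $B_i$, where $S^+$ agrees with $M(z+i)$. So the gate belongs to $M(z+i)\subseteq S^+$.

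It follows that $S^+=M(x\setminus R)$ at the end of stage 2, and that $S^+=M(x)$ upon rejection. If $|R'|\le\sqrt n$, then $|S^+\setminus S|\le5^K\sqrt n\le m/2$. Since $S\subseteq M(x)$ throughout, in that case

$$\text{acceptance implies }|\Delta_R(x)|\ge m/2,\qquad\text{rejection implies }|\Delta_R(x)|<3m/2<n/8. \tag{6}$$

Let $E$ be the set of assignments accepted with at least $d=\lceil\delta q'n/2\rceil$ inputs still pending. Put $E=\emptyset$ if $|R'|>\sqrt n$. The procedure is a decision tree, so $E$ is a disjoint union of subcubes of dimension at least $d$. By Sperner's theorem, at most a fraction $d^{-1/2}$ of $E$ is inverted. Averaging over the labels and using (6) and Lemma 3.3 gives

$$\alpha\cdot\Pr[X\in E]=O\bigl(d^{-1/2}q\sqrt n\bigr)=O\bigl(n^{-1/2-\beta}\bigr). \tag{7}$$

*Many inputs remain pending.* Run the procedure on $X$. The sequence of added nodes depends only on $X$ and the labels of its members. The same is true of the set $G$ of those $i\in I\setminus X$ that are hidden at $z$ and whose balls $B_i$ contain no added node. By Lemma 3.4, inequality (5), and the disjointness of the balls,

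$$\mathbb E|G|\ge4\delta n-q'n-\delta n-m\ge\tfrac32\delta n.$$

Here $q'n$ accounts for zeros of $z$ that belong to $X$. Thus $|G|\ge\delta n$ with probability at least $\delta/2$.

Given $X$ and the labels of its members, each $i\in G$ lies in $R'\setminus R$ independently with probability $q'-q=(1-o(1))q'$. If it does, it remains pending to the end. When $|G|\ge\delta n$, at least $d$ inputs do so with probability $1-o(1)$, by Chebyshev's inequality. Also, with probability $1-o(1)$ we have $|R'|\le\sqrt n$ and $X$ is accepted, by (6) and part 1 of Lemma 3.4.

Hence $\Pr[X\in E]\ge\delta/4$ for large $n$. Since $\beta\ge4^{-C/\delta-1}$, the theorem follows from (7). □

## 7. Related Work

Cholewiński and Truszczyński (1999) noted the relevance of Sperner's theorem and proved that the maximum number of stable models with $r$ rules is $\Theta(3^{r/3})$. Lonc and Truszczyński (2006) obtained bounds exponential in the number of atoms for programs with short rules. These bounds charge for Horn rules and auxiliary atoms in the exponent, so they exceed $2^k$ when the number of rules or atoms is a large enough multiple of $k$. In that range we know of no earlier upper bound, in terms of $k$ and length, below Sperner's.

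Another line of work replaces Ben-Eliyahu's parameters by smaller ones. Examples are the number of even cycles (Lin & Zhao, 2004), the size of a backdoor (Fichte & Szeider, 2015), and the size of a set meeting all even cycles (Trinh, Benhamou, Soliman, & Fages, 2025). Those results exploit special structure in the dependency graph. Theorem 4.2 assumes nothing about the graph beyond tightness.

The closest techniques come from circuit complexity. Monotone substitutes for negation on assignments of one weight are due to Berkowitz (1982). An *inverter* is a circuit with NOT gates that complements every assignment. Beals et al. (1998) built inverters of size $O(n\log n)$ with $\lceil\log(n+1)\rceil$ NOT gates, and proved superlinear lower bounds for restricted classes of them. Morizumi and Suzuki (2008) achieved linear size with $(\log n)^{1+o(1)}$ NOT gates. The idea in Lemma 5.2 of reducing to fewer wires through blocks of growing size is borrowed from this literature. Saturating the gates near an input, as in Lemma 3.2, was suggested by Alekseyev's (1969) lower bound for selection networks.

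Fixing the outputs of an inverter's $r$ NOT gates at their most frequent joint value leaves a monotone circuit of density at least $2^{-r}$. The result of Morizumi and Suzuki therefore yields $2^{k-(\log k)^{1+o(1)}}$ stable models at linear length. Our theorems show that, for tight knowledge bases, the correct loss in the exponent is $\Theta(\log k\log^*k)$. A lower bound on inverters would not suffice for Theorem 4.2. An inverter must handle every assignment, whereas the stable models of a knowledge base may correspond to an arbitrary, very small fraction of them.

## 8. Conclusion

For tight knowledge bases of length $l\ge c_0k$, the estimate $2^k$ underlying Ben-Eliyahu's hierarchy can be improved to $2^k/k^{\Theta(\lambda(k,l))}$ and no further. In particular, every algorithm that lists all stable models needs $2^k/k^{O(\log^*k)}$ steps on some tight knowledge bases of linear length. This requires no complexity assumption.

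We have not determined the constant in the exponent of $k$. The construction is probabilistic, and the upper bounds count models without supplying a faster algorithm to list them. When positive cycles are allowed and the length is $Ck$ for a constant $C\ge c_0$, our bounds leave the maximum between $2^k/k^{O(\log^*k)}$ and $2^k/k^{1/2+\varepsilon}$. Whether positive recursion permits $2^k/k^{O(1)}$ stable models at linear length remains open.
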